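# How many classical rounds is one quantum layer worth on sparse random CSPs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to leading order at large clause density, the best fraction of constraints that a classical local algorithm of radius $p$ can satisfy in a random constraint satisfaction problem with random signs. For every Boolean predicate and every fixed $p$, the answer is given by a $p$-step stochastic control problem. We compare this with a single layer of commuting quantum gates, one per clause, which has radius one. Performance is measured by the leading-order gain over a random assignment. Over all predicates of arity $r$, the largest ratio of quantum gain to classical gain is $\Theta(1+\sqrt{\log r}/p)$. Thus no fixed classical radius comes within a constant factor of one quantum layer on all predicates. On Max-$r$XOR with $r$ large, and at sufficiently large density, the depth-one QAOA beats every classical algorithm of radius four and is beaten by one of radius five.

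## 1 Introduction

Shallow quantum circuits for optimization are local: each output bit is produced from a small neighborhood in the instance. Their natural competitors are classical local algorithms. Chen, Huang and Marwaha [CHM23] compare the two on random constraint satisfaction problems (CSPs) of large clause density. For even predicates, and under a technical assumption, they conclude that a classical message-passing algorithm matches the Quantum Approximate Optimization Algorithm (QAOA) [FGG14] up to logarithmic depth.

The radius of that classical algorithm is a constant depending on the predicate and the accuracy. We ask whether the dependence on the predicate is necessary. *Is there a radius $p$ that suffices, for every predicate, to match a quantum circuit of radius one?*

The answer is no, even if the classical algorithm may lose a constant factor. For predicates of arity $r$, the radius needed to come within a constant factor is $\Theta(\sqrt{\log r})$ in the worst case. To prove this we find the exact large-density optimum over all classical algorithms of each radius. The separation concerns locality, and says nothing about running time.

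### 1.1 Background

Fix a nonconstant predicate $f:\{\pm1\}^r\to\{0,1\}$. An instance of $\mathsf{CSP}_f(\alpha)$ has $n$ variables and $\lfloor\alpha n\rfloor$ independent clauses. A clause $a$ picks independent uniform variables $i_1,\dots,i_r$ and signs $\epsilon_1,\dots,\epsilon_r$, and evaluates to $f_a(x)=f(\epsilon_1x_{i_1},\dots,\epsilon_rx_{i_r})$. We identify $f$ with its multilinear extension, and set
$$W_k=\sum_{|S|=k}\hat f(S)^2,\qquad \xi(s)=\sum_{k=1}^rW_ks^k .$$

Variables are adjacent if they share a clause. The ball $\mathsf B_i(p)$ consists of the variables within distance $p$ of $i$ and the clauses containing a variable within distance $p-1$. It records the signs and the order of variables in each clause.

**Definition 1.1 (Radius-$p$ algorithm).** Give each variable and clause an independent uniform label in $[0,1]$. A *radius-$p$ algorithm* outputs $x_i=F(\mathsf B_i(p))\in\{\pm1\}$, where $F$ is any measurable function of the rooted, labelled ball. It may depend on $f$, $\alpha$ and $n$.

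**Definition 1.2 (One-layer circuit).** Choose $h:\{\pm1\}^r\to\mathbb R$ and $\beta\in\mathbb R$, and form $h_a$ from $h$ as $f_a$ is formed from $f$. The *one-layer circuit* measures the state
$$e^{-\mathrm i\beta\sum_jX_j/2}\;\prod_a e^{-\mathrm i h_a(Z)}\;|+\rangle^{\otimes n}$$
in the computational basis.

The case $h=\gamma f$ is the depth-one QAOA. The clause gates commute, so for every $h$ the light cone of output $i$ is $\mathsf B_i(1)$.

The *value* of a class of algorithms is the limit, as $n\to\infty$, of the supremum of the expected satisfying fraction over the class. We always send $n\to\infty$ first and $\alpha\to\infty$ second, with $f$ and $p$ fixed.

### 1.2 Statement of results

**Definition 1.3.** A *$p$-step control* consists of a filtration $(\mathcal F_\ell)_{\ell=0}^p$, a martingale $M_0,\dots,M_p$ with values in $[-1,1]$, and adapted standard Gaussians $G_1,\dots,G_p$, with $G_\ell$ independent of $\mathcal F_{\ell-1}$. Put
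$$q_\ell=\mathbb E M_\ell^2,\qquad \nu_1=\xi'(q_0),\qquad \nu_\ell=\xi'(q_{\ell-1})-\xi'(q_{\ell-2})\quad(\ell\ge2).$$
Taking the supremum over all $p$-step controls, define
$$\mathsf{ALG}^{(p)}_\xi=\sup\ \sum_{\ell=1}^p\sqrt{\nu_\ell}\;\mathbb E[G_\ell M_\ell].$$

**Theorem 1.4.** *For every $f$ and $p\ge1$, the value of radius-$p$ algorithms on $\mathsf{CSP}_f(\alpha)$ is*
$$\mathbb E[f]+\frac{\mathsf{ALG}^{(p)}_\xi+o_\alpha(1)}{\sqrt\alpha}.$$

This theorem allows odd predicates and linear terms, and needs no assumption about minimizers of the Parisi functional. Its quantum counterpart is a direct calculation.

**Proposition 1.5.** *The value of one-layer circuits on $\mathsf{CSP}_f(\alpha)$ is $\mathbb E[f]+(\mathsf Q_\xi+o_\alpha(1))/\sqrt\alpha$, where*
$$\mathsf Q_\xi^2=\sup_{\beta\in\mathbb R,\ 0<c\le1}\ 2\log(1/c)\sum_{k=1}^r\frac{W_k}{k}\,(\operatorname{Im}\zeta^k)^2,\qquad \zeta=\cos\beta+\mathrm i\,c\sin\beta .$$

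Our main result compares the two constants.

**Theorem 1.6.** *There is an absolute constant $C$ such that for all $r\ge2$ and $p\ge1$,*
$$\frac1C\Big(1+\frac{\sqrt{\log r}}p\Big)\ \le\ \max_f\ \frac{\mathsf Q_\xi}{\mathsf{ALG}^{(p)}_\xi}\ \le\ C\Big(1+\frac{\sqrt{\log r}}p\Big),$$
*where $f$ ranges over nonconstant predicates on $r$ bits. The lower bound is attained by explicit even predicates.*

So for every $p$ and $K$ there is an even predicate on which, at all large densities, one quantum layer gains $K$ times as much over $\mathbb E[f]$ as any radius-$p$ algorithm. This circuit uses a phase function $h$ that is not a multiple of $f$, and Remark 6.4 shows that this is necessary. For the unmodified QAOA on parity constraints we find the exact asymptotics.

**Theorem 1.7.** *Let $f=(1+x_1\cdots x_r)/2$. Define $v_0=0$ and $v_p=e^{v_{p-1}-1}$. For fixed $p$, as $r\to\infty$,*
$$\mathsf{ALG}^{(p)}_\xi=(v_p+o(1))\sqrt{\frac{\log r}{2r}},\qquad \mathsf Q_\xi=\Big(\frac1{\sqrt2}+o(1)\Big)\sqrt{\frac{\log r}{2r}},$$
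*and $\mathsf Q_\xi$ is attained by the depth-one QAOA.*

| Radius 1 | Radius 2 | Radius 3 | Radius 4 | Depth-one QAOA | Radius 5 |
|---|---|---|---|---|---|
| 0.368 | 0.531 | 0.626 | 0.688 | 0.707 | 0.732 |

The table lists these constants. For large $r$, and $\alpha$ large in terms of $r$, the depth-one QAOA therefore lies strictly between the best classical algorithms of radius four and radius five.

### 1.3 Proof overview

An arbitrary local rule can be very sensitive to a single clause, so we cannot expand it in its inputs as one does for message passing. Instead we reveal the ball one level at a time and follow the conditional mean of the output. In Section 3 we show that a single clause has small influence on each increment of this martingale. In Section 4 we deduce that every algorithm gives a $p$-step control in the limit, and that every control can be implemented.

Section 5 analyzes the circuit, and Section 6 proves Theorem 1.6. There we group the Fourier degrees into dyadic scales and give scale $j$ a weight $w_j$. A classical round works at one value of $q_\ell$, and can exploit only degrees near $1/(1-q_\ell)$. The quantum layer can exploit many scales at once, with contributions that add in squares. When $\Theta(\log r)$ scales have comparable weight $w$, the two gains are of order at most $pw$ and at least $w\sqrt{\log r}$. Section 7 solves the control problem for parities of large arity.

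### 1.4 Related work

**Message passing.** Definition 1.3 is a discrete-time version of the control problem of El Alaoui, Montanari and Sellke [AMS20]. The algorithm in Section 4.2 is a variant of the incremental message passing of [Mon19, AMS21, CHM23]. Lemma 3.3 extends an identity that [AMS21, CHM23] prove for their own algorithms. The main new part of Theorem 1.4 is the upper bound on all algorithms of a given radius. For estimation problems, optimality of message passing at each iteration count appears in [CMW20].

**Comparisons at equal radius.** Classical local algorithms match or beat the QAOA on high-girth Max-Cut at depth one [HRSS17, Has19] and, for the degrees checked, at depth two [Mar21]. They beat it on cycles at every depth [VKA26]. Barak and Marwaha [BM21] bound all one-local algorithms for Max-Cut, quantum and classical. In the other direction, [CJKK23, AKF+26] show that the QAOA beats particular families of classical local algorithms.

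The closest work is by Marwaha and Hadfield [MH22]. They compute the depth-one QAOA value on Max-$r$XOR, and Proposition 1.5 generalizes their formula. They find that it beats the threshold algorithm for $r>4$, and leave open whether another one-round algorithm does as well. Corollary 4.1 shows that on random instances of large density none improves on the threshold algorithm. Anschuetz, Gamarnik and Lu [AGL25] prove the lower bound $1/\sqrt{2e}$ for the quantum constant in Theorem 1.7. Senge [Sen26] reports classical algorithms above the QAOA at equal radius for many depths when $3\le r\le6$. Giving different terms different angles is the idea behind multi-angle QAOA [HLO+22].

**Distributed quantum advantage.** Unbounded savings in rounds are known for specially designed tasks [LNR19] and for symmetry breaking [FLS26]. We know of no earlier example for approximate optimization of random CSPs.

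## 2 Local algorithms on the random hypertree

Let $T$ be the following random hypertree with root $o$. For each position $\iota\in[r]$, every variable has $\mathrm{Poisson}(\alpha)$ child clauses in which it occupies position $\iota$. The other positions hold new variables. Signs and labels are independent and uniform. We write $\mathbb E_o$ for expectation over $T$.

We write $\mathbb E_a$ for expectation over a single random clause $a$ whose variables are the roots of independent copies $T_1,\dots,T_r$ of $T$. The variables of a clause $b$ form the set $\partial b$, and the clauses at a variable $j$ form the set $\partial j$.

The bounded-radius neighborhood of a clause of $\mathsf{CSP}_f(\alpha)$ converges in total variation to this second model. Hence the value of radius-$p$ algorithms is
$$\sup_F\ \mathbb E_a f_a(x).$$

*Remark.* Two clauses have asymptotically disjoint and independent neighborhoods. So the satisfying fraction of a radius-$p$ algorithm or a one-layer circuit concentrates around its mean. The classical value is also unchanged if algorithms receive shared randomness and variable names. Shared randomness can be fixed, and the names in a neighborhood are asymptotically independent and uniform, so labels can simulate them.

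We use two identities. The first is the Mecke formula for Poisson processes [LP17, Theorem 4.1]. For any bounded function $g$ of a tree with a marked variable and incident clause,
$$\mathbb E_o\sum_{b\in\partial o}g(o,b)=\alpha\,\mathbb E_a\sum_{j\in\partial a}g(j,a).\tag{1}$$

For the second, let $\mathsf D_jf_a$ be the partial derivative of $f_a$ in $x_j$. It does not depend on $x_j$. Suppose the pairs $(y_j,y_j')_{j\in\partial a}$ are i.i.d., bounded, and independent of the signs of $a$. Averaging over the signs removes all cross terms in the Fourier expansion, so
$$\mathbb Ef_a(y)=\mathbb E[f],\qquad \mathbb E\,\mathsf D_jf_a(y)=0,\qquad \sum_{j\in\partial a}\mathbb E\big[\mathsf D_jf_a(y)\,\mathsf D_jf_a(y')\big]=\xi'\big(\mathbb E[y_jy_j']\big).\tag{2}$$

## 3 Correlation estimates

In this section, implicit constants depend only on $r$ and the radius.

Let $g$ be a $[-1,1]$-valued function of a rooted ball. Let $g^\ell$ be the function of the radius-$\ell$ ball obtained by averaging $g$ over fresh Poisson growth beyond level $\ell$. Write $g_j^\ell$ for its value at variable $j$. Under $\mathbb E_o$, the sequence $g_o^\ell$ is the Doob martingale of $g$.

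For $j\in\partial b$ and $\ell\ge1$, let $\eta^\ell_{j,b}$ be the average of $g_j^\ell-g_j^{\ell-1}$ over a resampling of level $\ell$ of the tree on $j$'s side of $b$. Under $\mathbb E_a$, let $\mathcal A_\ell$ be generated by the signs and label of $a$ and by levels $0,\dots,\ell$ of $T_1,\dots,T_r$. Then
$$\eta^\ell_{j,a}=\mathbb E_a\big[g_j^\ell-g_j^{\ell-1}\mid\mathcal A_{\ell-1}\big].$$

Given $\mathcal A_{\ell-1}$, the only unrevealed part of $\mathsf B_j(\ell)$ is level $\ell$ of $j$'s own tree. The variables $(g_j^\ell)_{j\in\partial a}$ are therefore conditionally independent. So if $P$ is multilinear, with coefficients depending on the signs of $a$, then
$$\mathbb E_a\big[P(g^\ell)\mid\mathcal A_{\ell-1}\big]=P(g^{\ell-1}+\eta^\ell).\tag{3}$$
This remains true if each position uses a different function $g$.

**Lemma 3.1.** *For every $\ell\ge1$, we have $\mathbb E_a\sum_{j\in\partial a}(\eta^\ell_{j,a})^2\le1/\alpha$.*

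*Proof.* Call the left side $N$, and put $Y=\sum_{b\in\partial o}\eta^\ell_{o,b}$. Condition on $\mathsf B_o(\ell-1)$. If $\ell\ge2$, the summands of $Y$ depend on disjoint unrevealed parts of the tree, so they are independent. If $\ell=1$, then $Y$ is compound Poisson. In both cases, using (1),
$$\mathbb E_o\operatorname{Var}\big(Y\mid\mathsf B_o(\ell-1)\big)\le\mathbb E_o\sum_{b\in\partial o}(\eta^\ell_{o,b})^2=\alpha N.$$
The increment $\Delta=g_o^\ell-g_o^{\ell-1}$ has conditional mean zero and $\mathbb E_o\Delta^2\le1$. By (1) and Cauchy–Schwarz, $\alpha N=\mathbb E_o[\Delta Y]\le\sqrt{\alpha N}$. ∎

Now fix a radius-$p$ algorithm $F$. Write $M_j^\ell=F_j^\ell$ and $q_\ell=\mathbb E_o(M_o^\ell)^2$, so that $M_j^p=x_j$. The next lemma is a law of large numbers around the root. It holds although all the summands may depend strongly on the root's label.

**Lemma 3.2.** *Let $R_\ell=\alpha^{-1}\sum_{b\in\partial o}(\mathsf D_of_b(M^\ell))^2$. Then $\mathbb E_o|R_\ell-\xi'(q_\ell)|=O(\alpha^{-1/2})$.*

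*Proof.* Write $b_\kappa$ for the variable in position $\kappa$ of clause $b$. Let $g_1,\dots,g_r$ be $[-1,1]$-valued functions of radius at most $p+1$, and let $\psi$ be a monomial in the signs. Apply (3) and Lemma 3.1 at levels $p+1,p,\dots,1$. At level $0$ all factors are independent, so
$$\mathbb E_a\Big[\psi(a)\prod_\kappa g_\kappa(a_\kappa)\Big]=\mathbb E\psi\prod_\kappa\mathbb E_og_\kappa+O(\alpha^{-1/2}).\tag{4}$$

Expanding the square writes $R_\ell$ as a linear combination of $O(1)$ sums of the form
$$S=\frac1\alpha\sum_{b\in\partial o:\ b_\iota=o}\psi(b)\prod_{\kappa\ne\iota}g_\kappa(b_\kappa),$$
where each $g_\kappa$ is $1$, $M^\ell$ or $(M^\ell)^2$. Let $\mu=\mathbb E\psi\prod_{\kappa\ne\iota}\mathbb E_og_\kappa$.

The function $g_\iota=\operatorname{sgn}(S-\mu)$ has radius at most $p+1$, so we may use it in (4). By (1) and (4),
$$\mathbb E_o|S-\mu|=\mathbb E_o[g_\iota S]-\mu\,\mathbb E_og_\iota=O(\alpha^{-1/2}).$$
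By (2), the same linear combination of the constants $\mu$ equals $\xi'(q_\ell)$. ∎

### 3.1 The value as a sum over levels

For $1\le\ell\le p$, define the $\mathsf B_o(\ell)$-measurable variables
$$Y_\ell=\frac1{\sqrt\alpha}\sum_{b\in\partial o}\mathsf D_of_b(M^{\ell-1}),\qquad u_\ell=Y_\ell-\mathbb E_o\big[Y_\ell\mid\mathsf B_o(\ell-1)\big].$$

**Lemma 3.3.** $\ \mathbb E_af_a(x)=\mathbb E[f]+\alpha^{-1/2}\sum_{\ell=1}^p\mathbb E_o[u_\ell M_o^\ell]+O(1/\alpha)$.

*Proof.* By (2), $\mathbb E_af_a(M^0)=\mathbb E[f]$. By (3), $\mathbb E_af_a(M^\ell)=\mathbb E_af_a(M^{\ell-1}+\eta^\ell)$. Expand in $\eta^\ell$. Terms containing two or more of its entries have expectation $O(1/\alpha)$ by Lemma 3.1. Since $M^{\ell-1}$ is $\mathcal A_{\ell-1}$-measurable, the linear term is
$$\mathbb E_a\sum_{j\in\partial a}(M_j^\ell-M_j^{\ell-1})\,\mathsf D_jf_a(M^{\ell-1})=\frac{\mathbb E_o[(M_o^\ell-M_o^{\ell-1})Y_\ell]}{\sqrt\alpha}=\frac{\mathbb E_o[u_\ell M_o^\ell]}{\sqrt\alpha}.$$
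The first equality is (1), and the second is the martingale property. Now sum over $\ell$. ∎

## 4 The optimal value at radius $p$

### 4.1 Every algorithm gives a control

Define $\nu_\ell$ from the algorithm's numbers $q_\ell$ as in Definition 1.3. We claim that for every $\lambda\in\mathbb R$, uniformly in $F$,
$$\mathbb E_o\Big|\mathbb E_o\big[e^{\mathrm i\lambda u_\ell}\mid\mathsf B_o(\ell-1)\big]-e^{-\lambda^2\nu_\ell/2}\Big|=O_\lambda(\alpha^{-1/2}).\tag{5}$$

For $\ell=1$, the variable $Y_1$ is compound Poisson with jumps $O(\alpha^{-1/2})$, and is independent of the root's label. By (2) it has mean $0$ and variance $\nu_1$. This gives (5).

Let $\ell\ge2$ and condition on $\mathsf B_o(\ell-1)$. For $b\in\partial o$ and $j\in\partial b\setminus o$, the variables $M_j^{\ell-1}$ are independent, with means $M_j^{\ell-2}+\eta^{\ell-1}_{j,b}$. So $u_\ell$ is a sum of $|\partial o|$ independent centered terms of size $O(\alpha^{-1/2})$, with total variance
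$$\sigma^2=\mathbb E_o\big[R_{\ell-1}\mid\mathsf B_o(\ell-1)\big]-\frac1\alpha\sum_{b\in\partial o}\big(\mathsf D_of_b(M^{\ell-2}+\eta^{\ell-1})\big)^2 .$$
By (1) and Lemma 3.1, the subtracted term is within $O(\alpha^{-1/2})$ of $R_{\ell-2}$ in $L^1$. Lemma 3.2 then gives $\mathbb E_o|\sigma^2-\nu_\ell|=O(\alpha^{-1/2})$. By Taylor expansion, the conditional characteristic function is within $O_\lambda(|\partial o|\,\alpha^{-3/2})$ of $e^{-\lambda^2\sigma^2/2}$. Since $\mathbb E_o|\partial o|=r\alpha$, this proves (5).

*Proof of the upper bound in Theorem 1.4.* Take any sequence of algorithms with $\alpha\to\infty$. The vectors $(M_o^0,\dots,M_o^p,u_1,\dots,u_p)$ are bounded in $L^2$. Pass to a subsequence along which they converge in law to $(M_0,\dots,M_p,U_1,\dots,U_p)$. The numbers $q_\ell$ and $\mathbb E_o[u_\ell M_o^\ell]$ converge too, by uniform integrability.

Let $\mathcal F_\ell$ be generated by the limiting variables of index at most $\ell$. Testing against bounded continuous functions shows that $(M_\ell)$ is a martingale. With (5), it also shows that $U_\ell$ is $\mathcal N(0,\nu_\ell)$ and independent of $\mathcal F_{\ell-1}$. Set $G_\ell=U_\ell/\sqrt{\nu_\ell}$, or adjoin an independent Gaussian if $\nu_\ell=0$. This is a $p$-step control. By Lemma 3.3, its objective is the limit of $\sqrt\alpha\,(\mathbb E_af_a(x)-\mathbb E[f])$. ∎

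### 4.2 Every control gives an algorithm

*Proof of the lower bound in Theorem 1.4.* Fix a control. By sampling successively from conditional distributions, we may assume
$$M_\ell=m_\ell(\omega_0,\dots,\omega_\ell;\,G_1,\dots,G_\ell),$$
where the $\omega_\ell$ are independent uniform variables, independent of the Gaussians.

Replace each $m_\ell(\omega;y)$ by $\mathbb E\,m_\ell(\omega;\rho y+\sqrt{1-\rho^2}\,G')$, where $G'$ is a fresh standard Gaussian vector. This preserves the martingale property and the range $[-1,1]$. The objective converges to its original value as $\rho\uparrow1$. So we may assume that each $m_\ell$ has bounded first and second derivatives in $y$.

We define quantities $y_\ell$ and $z^\ell$ recursively on rooted trees. Read $\omega$ from the root's label, and set
$$z^\ell=m_\ell(\omega;y_1,\dots,y_\ell),\qquad y_\ell=\frac1{\sqrt{\alpha\nu_\ell}}\sum_{b\in\partial o}\delta^\ell_{o,b},\qquad \delta^\ell_{o,b}=\mathsf D_of_b(z^{\ell-1})-\mathsf D_of_b(z^{\ell-2}).$$
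In $\delta^\ell_{o,b}$, each $z$ is evaluated on the subtrees hanging from the other variables of $b$, and the second term is omitted when $\ell=1$. If $\nu_\ell=0$, let $y_\ell$ be a private standard Gaussian, and omit that index from the sums below.

The quantity $z^\ell$ depends only on the first $\ell$ levels. Each variable computes $z^p$ on the tree rooted at itself, and uses a private coin to output a sign with that mean.

The vector $y$ is independent of $\omega$. We show by induction that it converges in law to a standard Gaussian vector as $\alpha\to\infty$. If this holds for $y_1,\dots,y_{\ell-1}$, then $\mathbb E_o[z^sz^t]\to q_{\min(s,t)}$ for $s,t<\ell$. The non-private coordinates of $(y_1,\dots,y_\ell)$ are jointly compound Poisson, with jumps $O(\alpha^{-1/2})$. By (2) they are centered, and their covariance tends to the identity. This completes the induction.

Under $\mathbb E_a$, a variable $j\in\partial a$ sees its own tree $T_j$ and one extra clause $a$. Its mean output is therefore
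$$z^p(T_j)+\sum_\ell\frac{\delta^\ell_{j,a}}{\sqrt{\alpha\nu_\ell}}\;\partial_\ell m_p\big(\omega;y(T_j)\big)+O(1/\alpha).$$
The factor $\partial_\ell m_p$ depends only on $T_j$, so it is independent of $\delta^\ell_{j,a}$ and $\mathsf D_jf_a(z^p)$. Substituting into $f_a$ gives
$$\mathbb E_af_a(x)=\mathbb E[f]+\sum_\ell\frac{\mathbb E_o[\partial_\ell m_p]}{\sqrt{\alpha\nu_\ell}}\sum_{j\in\partial a}\mathbb E_a\big[\delta^\ell_{j,a}\,\mathsf D_jf_a(z^p)\big]+O(1/\alpha).$$
By (2), the inner sum tends to $\nu_\ell$. By Gaussian integration by parts, $\mathbb E_o[\partial_\ell m_p]\to\mathbb E[G_\ell M_p]=\mathbb E[G_\ell M_\ell]$. ∎

### 4.3 The gain from one round

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For $m=2\Phi(t)-1$, put $I(m)=2\varphi(t)$, with $I(\pm1)=0$. This is the Gaussian isoperimetric function, rescaled to $[-1,1]$. It is even, and it decreases on $[0,1]$. From here on, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The usual Gaussian tail estimates give
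$$I(m)\asymp(1-m)\sqrt{\log\frac e{1-m}}\qquad(0\le m<1).\tag{6}$$

Let $G$ be standard Gaussian, and let $Y\in[-1,1]$ have mean $m$. Then
$$\mathbb E[GY]\le\mathbb E|G+t|-tm=I(m),$$
with equality for $Y=\operatorname{sgn}(G+t)$.

The function $q\mapsto I(\sqrt q)$ is concave. Indeed, its derivative at $q=m^2$ is $-t/(2m)$, and $t$ is a convex function of $m\ge0$ that vanishes at $0$. Conditioning on $\mathcal F_{\ell-1}$ and applying Jensen's inequality, every control satisfies
$$\mathbb E[G_\ell M_\ell]\le\mathbb E\,I(M_{\ell-1})\le I(\sqrt{q_{\ell-1}}).\tag{7}$$
For $p=1$, equality is attained with constant $M_0$. Since $\nu_\ell\le\xi'(q_{\ell-1})$, we obtain the following.

**Corollary 4.1.** *We have $\mathsf{ALG}^{(1)}_\xi=\max_{0\le q\le1}\sqrt{\xi'(q)}\,I(\sqrt q)$ and $\mathsf{ALG}^{(p)}_\xi\le p\,\mathsf{ALG}^{(1)}_\xi$.*

For $r$XOR this reads $\sqrt r\,\mathsf{ALG}^{(1)}_\xi=r\max_{t\ge0}\varphi(t)(2\Phi(t)-1)^{r-1}$. That is the large-degree constant of the threshold algorithm in [MH22]. Their numerical values at $r=5$ are $0.37008$ for this constant and $0.37671$ for $\sqrt r\,\mathsf Q_\xi$.

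## 5 The value of one quantum layer

*Proof of Proposition 1.5.* We work under $\mathbb E_a$. Gates that do not touch $\partial a$ cancel. Consider a clause $b\ne a$ containing $j\in\partial a$. Tracing out its other qubits multiplies an off-diagonal entry of qubit $j$ by the average of $e^{-2\mathrm i\,\mathsf D_jh_b}$. Averaging also over the signs and the Poisson number of such clauses leaves each qubit of $\partial a$, independently, in the state
$$\rho=\frac{\mathbb 1+cX}2,\qquad c=e^{-2\alpha J},\qquad J=\sum_{\iota=1}^r\mathbb E\sin^2(\mathsf D_\iota h).$$

Measuring $Z$ after the final rotation is the same as measuring $A=Z\cos\beta+Y\sin\beta$ before it. Conjugation by $X$ fixes $\rho$ and negates both $Z$ and $A$, so we may take all signs of $a$ to be $+1$. The gain over $\mathbb E[f]$ is therefore exactly
$$\Gamma=\sum_{S\ne\varnothing}\hat f(S)\operatorname{Tr}\big[A^S\,e^{-\mathrm ih(Z)}\rho^{\otimes r}e^{\mathrm ih(Z)}\big].$$

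Each $A^S$ is traceless, so $\Gamma=O_r(c)$. This is negligible if $J\ge(\log\alpha)/\alpha$.

Otherwise, the values of $e^{-\mathrm ih}$ at adjacent points of the cube differ by $O_r(\sqrt J)$. After subtracting a constant and multiples of $2\pi$, we may assume $\|h\|_\infty=O_r(\sqrt J)$. Then
$$\sum_S|S|\,\hat h(S)^2=(1+o_\alpha(1))\,J=(1+o_\alpha(1))\frac{\log(1/c)}{2\alpha}.$$
We have $\operatorname{Tr}(A\rho)=\operatorname{Tr}(Z\rho)=0$ and $\operatorname{Tr}(AZ\rho)=\zeta$. Expanding to first order in $h$ gives
$$\Gamma=2\sum_{S\ne\varnothing}\hat f(S)\,\hat h(S)\operatorname{Im}\zeta^{|S|}+O_r\Big(\frac{\log\alpha}\alpha\Big).\tag{8}$$
Cauchy–Schwarz now gives $\Gamma\le(\mathsf Q_\xi+o_\alpha(1))/\sqrt\alpha$.

Conversely, fix $\beta$ and $c$. Take $\hat h(S)$ proportional to $\hat f(S)\operatorname{Im}(\zeta^{|S|})/|S|$, scaled so that $\sum_S|S|\hat h(S)^2=\log(1/c)/(2\alpha)$. Then Cauchy–Schwarz is asymptotically tight, and the supremum over $\beta$ and $c$ gives the matching lower bound. ∎

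**Lemma 5.1.** *There is an absolute constant $K$ such that $\log(1/c)\,(\operatorname{Im}\zeta^k)^2\le\log(K\sqrt k)$ for all $\beta$, $c$ and $k\ge1$.*

*Proof.* For $c\le1/2$ we have $|\zeta|^2\le1-\frac34\sin^2\beta$. Hence, for some absolute $K\ge2$,
$$|\operatorname{Im}\zeta^k|\le k|\zeta|^{k-1}c\,|\sin\beta|\le Kc\sqrt k .$$
Let $c_0=1/(K\sqrt k)$. For $c\le c_0$, use this bound and the fact that $c^2\log(1/c)$ increases on $(0,1/2]$. For $c\ge c_0$, use $|\zeta|\le1$. ∎

## 6 Comparing the two values

### 6.1 A predicate with a flat spectrum

Let $N=2^d$. We use an address function, with address bits $s_0,\dots,s_d$ and data bits $y_1,\dots,y_{2N}$. Read $(s_0s_1,\dots,s_0s_d)$ as a number $t(s)\in\{1,\dots,N\}$, and define
$$f(s,y)=\tfrac12\big(1+y_1y_2\cdots y_{2t(s)}\big).$$
This predicate is even. Given a large $r$, take the largest $N$ with $2N+d+1\le r$, and ignore any remaining inputs. Then $N\asymp r$.

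The indicator of $t(s)=t$ is $N^{-1}$ times a signed sum of the monomials $s^T$, over the $N$ even subsets $T\subseteq\{0,\dots,d\}$. So each pair $(t,T)$ gives one Fourier coefficient, of magnitude $1/(2N)$ and degree $2t+|T|$. Therefore
$$W_k\le\frac1{4N}\ \text{ for all }k\ge1,\qquad W_k=\frac1{4N}\ \text{ for even }k\in[d+3,2N].$$

**Proposition 6.1.** *For this predicate and large $r$, we have $\mathsf{ALG}^{(p)}_\xi\lesssim p\sqrt{(\log r)/r}$ and $\mathsf Q_\xi\gtrsim(\log r)/\sqrt r$.*

*Proof.* Put $x=1-q$. Then $\xi'(q)\lesssim r^{-1}\min(r,1/x)^2$. By (6),
$$\sqrt{\xi'(q)}\,I(\sqrt q)\lesssim r^{-1/2}\min(rx,1)\sqrt{\log(e/x)}\lesssim\sqrt{(\log r)/r}.$$
Corollary 4.1 gives the first bound.

For the second, choose $c=N^{-1/4}$ and $\beta=\arctan N^{-1/2}$. Then $\zeta$ has argument $\theta=\arctan N^{-3/4}$. For $k\le2N$ we have $|\zeta|^k\ge(1+1/N)^{-N}\ge1/e$. Thus
$$\mathsf Q_\xi^2\gtrsim\frac{\log N}N\sum_{\substack{d+3\le k\le2N\\ k\text{ even}}}\frac{\sin^2(k\theta)}k .$$
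For each integer $1\le j\le N^{1/4}/4$, the terms with $k\theta/\pi\in[j+\frac14,j+\frac34]$ lie in the range of summation and contribute $\gtrsim1/j$. The sum is therefore $\gtrsim\log N$. ∎

### 6.2 One scale per round

Now let $f$ be arbitrary. For $0\le j\le\log_2r$, define
$$W_{[j]}=\sum_{2^j\le k<2^{j+1}}W_k,\qquad w_j=\sqrt{(j+1)\,2^{-j}\,W_{[j]}} .$$
Lemma 5.1 immediately gives the following.

**Proposition 6.2.** $\ \mathsf Q_\xi^2\lesssim\sum_jw_j^2$.

A classical algorithm can collect any $p$ of these weights.

**Proposition 6.3.** *For any scales $j_1<\dots<j_p$, we have $\mathsf{ALG}^{(p)}_\xi\gtrsim\sum_{\ell=1}^pw_{j_\ell}$.*

*Proof.* Set $\mu_{\ell-1}=\exp(-2^{-j_\ell})$ for $1\le\ell\le p$, and $\mu_p=1$. Choose $t_\ell$ with $2\Phi(t_\ell)-1=\mu_{\ell-1}/\mu_\ell$. Define
$$\chi_0=1,\qquad \chi_\ell=\chi_{\ell-1}\operatorname{sgn}(t_\ell+\chi_{\ell-1}G_\ell),\qquad M_\ell=\mu_\ell\chi_\ell .$$
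This is a martingale with $q_\ell=\mu_\ell^2$.

Fix $\ell$ and write $j=j_\ell$. Since $\mu_\ell\ge1/e$ and $\mu_{\ell-1}/\mu_\ell\le\exp(-2^{-j-1})$, equation (6) gives
$$\mathbb E[G_\ell M_\ell]=\mu_\ell\,I(\mu_{\ell-1}/\mu_\ell)\gtrsim2^{-j}\sqrt{j+1}.$$

For $2^j\le k<2^{j+1}$, the number $x=q_{\ell-1}^{k-1}$ is at least $e^{-4}$. If $\ell\ge2$, then $j\ge1$, so $x\le1/e$. In that case also $q_{\ell-2}^{k-1}\le x^2$. So for every $\ell$, degree $k$ contributes $\gtrsim kW_k$ to $\nu_\ell$. Hence $\nu_\ell\gtrsim2^jW_{[j]}$, and $\sqrt{\nu_\ell}\,\mathbb E[G_\ell M_\ell]\gtrsim w_j$. ∎

*Proof of Theorem 1.6.* Let $\Sigma$ be the sum of the $p$ largest weights $w_j$, or of all of them if there are fewer than $p$. Every other weight is at most $\Sigma/p$. Since $\mathsf{ALG}^{(p)}_\xi$ is nondecreasing in $p$, Propositions 6.2 and 6.3 give
$$\mathsf Q_\xi^2\lesssim\Sigma^2\Big(1+\frac{1+\log_2r}{p^2}\Big)\lesssim\big(\mathsf{ALG}^{(p)}_\xi\big)^2\Big(1+\frac{\log r}{p^2}\Big).$$

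For the lower bound, Proposition 6.1 gives a ratio $\gtrsim\sqrt{\log r}/p$ when $r$ is large. It remains to find a ratio $\gtrsim1$ for all $r$ and $p$. The objective of a control equals $\mathbb E[M_p\sum_\ell\sqrt{\nu_\ell}\,G_\ell]$, which is at most $\sqrt{\xi'(1)}$ for every $p$. So the predicate $(1+x_1x_2)/2$ suffices. ∎

**Remark 6.4.** The unmodified depth-one QAOA gains at most a constant times $\mathsf{ALG}^{(1)}_\xi$. To see this, put $A_j=(2^jW_{[j]})^{1/2}$ and $w_*=\max_jw_j$. When $h$ is proportional to $f$, equation (8) and Lemma 5.1 bound the coefficient of $\alpha^{-1/2}$ by a constant times $\sum_jw_jA_j/\|A\|_2$. Each term is at most $w_*\min(\tau_j,1/\tau_j)$, where $\tau_j=2^jw_*/(\sqrt{j+1}\,\|A\|_2)$ grows geometrically. The sum is therefore $\lesssim w_*\lesssim\mathsf{ALG}^{(1)}_\xi$.

## 7 Parities of large arity

We now prove Theorem 1.7. Here $\xi(s)=s^r/4$, the radius $p$ is fixed, and $r\to\infty$.

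### 7.1 The quantum value

Lemma 5.1 gives $\mathsf Q_\xi^2\le(1+o(1))(\log r)/(4r)$. For the converse, take $c=(\log r)/\sqrt r$ and $\beta\in(0,\pi/2)$ with $c\tan\beta=\tan(\pi/2r)$. Then $\arg\zeta=\pi/2r$ and $r\beta^2\to0$, so $\operatorname{Im}\zeta^r\to1$. This matches the upper bound. The optimal $h$ in Section 5 is a multiple of the parity, so the circuit is the depth-one QAOA.

### 7.2 The classical upper bound

We first note that
$$v_p=\max_{x_0\ge\dots\ge x_p=0}\ \sum_{\ell=1}^p(x_{\ell-1}-x_\ell)\,e^{-x_{\ell-1}}.\tag{9}$$
Indeed, with $x_{p-1}=y$ fixed, the maximum is $e^{-y}(v_{p-1}+y)$ by induction. This is largest at $y=1-v_{p-1}>0$, where it equals $v_p$. In particular, the maximizing sequence is strictly decreasing.

Put $\sigma_0=0$ and $\sigma_\ell^2=q_{\ell-1}^{r-1}$. The objective of a control is $\frac{\sqrt r}2V$, where
$$V=\sum_{\ell=1}^p\sqrt{\sigma_\ell^2-\sigma_{\ell-1}^2}\;\mathbb E[G_\ell M_p].$$
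With $L=\sqrt{2\log r}$, we must show that $\sup V=(v_p+o(1))L/r$.

Take any sequence of controls. Rounding $M_p$ to a random sign with that mean does not change $V$, so assume $M_p=\pm1$. Put $y_\ell=r(1-q_\ell)/2$. Then $y_0\ge\dots\ge y_p=0$, and
$$\sigma_\ell\le e^{-(1-1/r)\,y_{\ell-1}}.\tag{10}$$
Pass to a subsequence along which each $y_\ell$ converges in $[0,\infty]$. Let $s$ be the first index with a finite limit.

For $\ell\le s$, equations (6), (7) and (10) bound the $\ell$th term of $V$ by $O(y_{\ell-1}e^{-y_{\ell-1}/2})\,L/r=o(L/r)$. The other terms sum to $\mathbb E[H_pM_p]$, where
$$H_\ell=\sum_{s<t\le\ell}\sqrt{\sigma_t^2-\sigma_{t-1}^2}\;G_t .$$

Let $\chi=\operatorname{sgn}M_s$, with $\operatorname{sgn}0=1$, and let $E$ be the event $M_p\ne\chi$. For $\ell\ge s$, put
$$P_\ell=\Pr(E\mid\mathcal F_\ell)=(1-\chi M_\ell)/2 .$$
Then $\mathbb E[P_\ell(1-P_\ell)]=y_\ell/(2r)$. Since $P_s\le1/2$, this gives $\Pr(E)\le y_s/r=O(1/r)$. As $H_p$ is centered and independent of $\chi$,
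$$\mathbb E[H_pM_p]\le2\,\mathbb E\big[|H_p|\,\mathbf 1_E\big].$$

We split $E$ according to when it first becomes likely. Fix $\vartheta\in(0,1)$, and let $\tau$ be the first $\ell\ge s$ with $P_\ell\ge\vartheta$, or $\infty$ if there is none. Then $E\subseteq\{\tau\le p\}$, and Doob's inequality gives $\Pr(\tau\le p)=O(1/(\vartheta r))$. The Gaussians after time $\tau$ are fresh, so
$$\mathbb E\big[|H_p-H_\tau|\,\mathbf 1_{\tau\le p}\big]\le\Pr(\tau\le p)=o(L/r).$$
Also $\operatorname{Var}H_\ell\le\sigma_\ell^2\le1$, so $\mathbb E(|H_\ell|-\sigma_\ell L)_+\le e^{-L^2/2}=1/r$. Therefore
$$V\le2L\sum_{\ell>s}\sigma_\ell\Pr(E,\ \tau=\ell)+o(L/r).$$

Define $x_\ell=2r\Pr(E,\ \tau>\ell)$ for $\ell\ge s$. This sequence is nonincreasing and $x_p=0$. Since $P_\ell<\vartheta$ on $\{\tau>\ell\}$,
$$x_\ell=2r\,\mathbb E[P_\ell\mathbf 1_{\tau>\ell}]\le\frac{y_\ell}{1-\vartheta}.$$
Let $\kappa=(1-\vartheta)(1-1/r)$. By (10), and by (9) applied to the sequence $\kappa x_\ell$,
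$$V\le\frac Lr\sum_{\ell>s}(x_{\ell-1}-x_\ell)\,e^{-\kappa x_{\ell-1}}+o(L/r)\le\Big(\frac{v_p}\kappa+o(1)\Big)\frac Lr .$$
Letting $\vartheta\to0$ proves the upper bound.

### 7.3 The classical lower bound

Let $x_0>\dots>x_p=0$ maximize (9). Put $s_0=0$, $s_\ell=e^{-x_{\ell-1}}$ and $a_\ell=(s_\ell^2-s_{\ell-1}^2)^{1/2}>0$. The variables $Z_\ell=s_\ell^{-1}\sum_{t\le\ell}a_tG_t$ are standard Gaussians. Choose $L_\ell$ so that the event $E_\ell=\{Z_\ell\le-L_\ell\}$ has probability
$$\pi_\ell=\frac{x_{\ell-1}-x_\ell}{2r}.$$
Then $L_\ell\sim L$. Set $M_p=-1$ on $\bigcup_\ell E_\ell$ and $M_p=1$ elsewhere, and let $M_\ell=\mathbb E[M_p\mid G_1,\dots,G_\ell]$.

These events are nearly disjoint. If two standard Gaussians have a fixed correlation $\rho\in[0,1)$, a tail bound on their sum shows that both are below $-(1+o(1))L$ with probability at most $r^{-2/(1+\rho)+o(1)}$. This is $O(r^{-1-\delta})$ for some $\delta>0$.

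To compute $q_\ell$, resample $G_{\ell+1},\dots,G_p$. This gives events $E'_{\ell+1},\dots,E'_p$ and a copy $M'_p$ with $q_\ell=\mathbb E[M_pM_p']$. The preceding bound applies to every pair among $E_1,\dots,E_p,E'_{\ell+1},\dots,E'_p$. Hence
$$1-q_\ell=2\Pr(M_p\ne M'_p)=4\sum_{t>\ell}\pi_t+o(1/r)=\frac{2x_\ell+o(1)}r .$$
It follows that $\sigma_\ell\to s_\ell$.

By Hölder's inequality, the intersections also contribute only $o(1/r)$ to $\mathbb E[G_tM_p]$. Since $\varphi(L_\ell)\sim L\pi_\ell$,
$$\mathbb E[G_tM_p]=-2\sum_\ell\mathbb E[G_t\mathbf 1_{E_\ell}]+o(1/r)=(1+o(1))\,2L\sum_{\ell\ge t}\frac{a_t}{s_\ell}\,\pi_\ell .$$
Multiply by $a_t+o(1)$ and sum over $t$. Using $\sum_{t\le\ell}a_t^2=s_\ell^2$, we get
$$V=(1+o(1))\,2L\sum_\ell s_\ell\pi_\ell=(v_p+o(1))\frac Lr .$$
This completes the proof of Theorem 1.7. ∎

## 8 Open questions

Theorem 1.6 shows that radius $O(\sqrt{\log r})$ recovers a constant fraction of the gain of one quantum layer. We have not shown that a radius of this order recovers all of it for every predicate.

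Our quantum upper bounds cover only the circuits of Definition 1.2. Can ancillas, or a bounded number of further layers, raise the largest ratio from $\sqrt{\log r}$ to $\log r$? On Max-$r$XOR, does the QAOA at any fixed depth improve the constant $1/\sqrt2$ as $r\to\infty$?

Finally, our unbounded separation needs growing arity. For a fixed predicate, can quantum circuits approach the limit of $\mathsf{ALG}^{(p)}_\xi$ at a faster rate in $p$ than classical algorithms do? Theorem 1.4 reduces the classical half of this question to a control problem.
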